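# Second-Order Distribution Theory for the SiZer Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global inference in SiZer rests on a first-order limit theorem that treats the rows of the map as independent. For the same Gaussian null model, we give an approximation that includes the dependence between rows and uses normal probabilities of dimension at most four. Its relative error at a high threshold $u$ is $O(e^{-cu^2})$ for some $c>0$. This is uniform over grids whose spacings and largest bandwidth obey mild upper bounds, however fine the grid and however many rows it has. The resulting tests have size error bounded by a negative power of the length of the map. In the regime of Hannig and Marron (2006) we also find the exact one-sided error of their approximation, which is logarithmic, and the exact effect of row dependence.

KEY WORDS: Euler characteristic; Extreme value theory; Multiple testing adjustment; Scale space; SiZer.

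## 1. INTRODUCTION

SiZer (Chaudhuri and Marron 1999) tests the slope of a kernel smooth at many locations and bandwidths, and displays the results as a colored map. Each row of the map belongs to one bandwidth. To control the chance of a false color anywhere, one needs the null distribution of the largest test statistic.

Hannig and Marron (2006) studied this maximum in a Gaussian model with $g$ columns and a fixed number of rows. Their bandwidths have a fixed ratio, and their pixel spacing is of order $(\log g)^{-1/2}$ times the bandwidth. Using results of Hsing, Hüsler, and Reiss (1996), they obtained a Gumbel limit in which the rows behave as if independent. They found the resulting global test conservative, and they asked for a second-order theory that uses the full random field. The recent extension to images by Liu, Hannig, and Marron (2025) is also first order and treats one bandwidth at a time. Gumbel limits over many scales are known for related scan statistics (Sharpnack and Arias-Castro 2016; Proksch, Werner, and Munk 2018).

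Much sharper results exist for fields observed on a continuum. Siegmund and Worsley (1995) computed the expected Euler characteristic of excursion sets in scale space. Taylor, Takemura, and Adler (2005) proved that such formulas have exponentially small relative error on a fixed domain. Poisson approximations with power rates are due to Kratz and Rootzén (1997) for stationary processes, and to Beliaev and Hegde (2026) for the planar Bargmann–Fock field. These results do not account for the loss from sampling on a grid. For grids, Worsley (2005) and Taylor, Worsley, and Gosselin (2007) gave an upper bound based on discrete local maxima.

This article obtains exponentially small relative error for the sampled map, uniformly as the grid is refined in either direction. The difficulty is that the pixels under a single peak may form two separate pieces, so that the lattice Euler characteristic counts the peak twice. We show that a family of four-pixel patterns, called bridges, corrects this exactly for a typical high peak. We know of no earlier formula of bounded dimension with this accuracy uniformly in the mesh.

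Section 2 gives the approximation and the thresholds that follow from it. Section 3 shows that both the approximation of Hannig and Marron and the uncorrected Euler characteristic are limited to logarithmic accuracy. Section 4 lists open problems, and proofs are in the Appendix. All results concern the Gaussian null model with known variance, and the constants in Section 2 are not evaluated numerically.

## 2. SHARPER DISTRIBUTIONS

### 2.1 The Null Distribution of the Map

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Fix an integer $m\ge1$ and put $\lambda=m+1/2$. The slope version of SiZer has $m=1$, and the curvature version has $m=2$. With $W$ a white noise and $\psi=\phi^{(m)}/\|\phi^{(m)}\|_2$, the test statistic at $p=(x,h)$ is
$$
T_p=T(x,h)=h^{-1/2}\int\psi\Big(\frac{x-y}{h}\Big)\,W(dy).
$$
This is a smooth Gaussian field with mean 0 and variance 1. Its kernel has Fourier transform proportional to $h^\lambda\xi^m e^{-h^2\xi^2/2+ix\xi}$. Hence the correlation between $p$ and $q=(x',h')$ is
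$$
\rho(p,q)=\Big(\frac{2hh'}{h^2+h'^2}\Big)^{\lambda}H\Big(\frac{x-x'}{\sqrt{h^2+h'^2}}\Big),\qquad H(z)=\frac{\phi^{(2m)}(z)}{\phi^{(2m)}(0)}. \tag{1}
$$
For $m=1$ we have $H(z)=(1-z^2)e^{-z^2/2}$, and (1) is the correlation in Theorem 2 of Hannig and Marron (2006).

The pixels form a grid $(x_i,h_k)$ with $x_1<\dots<x_g$ and $h_1<\dots<h_r$. The *length* of the map is $\ell=1+(x_g-x_1)/h_1$. For $L\ge2$, we call the grid *$L$-regular* if
$$
x_{i+1}-x_i\le Lh_1,\qquad h_{k+1}\le Lh_k,\qquad h_r\le L\ell h_1 . \tag{2}
$$
The spacings may be unequal and arbitrarily small. Let $M_1=\max T_p$ and $M_2=\max|T_p|$, where the maxima are over all pixels. The map with threshold $u$ shows a false color exactly when $M_2>u$.

### 2.2 Counting Clusters in a Row

In a single row, a cluster of exceedances is typically one run of consecutive pixels. For equal spacing, the expected number of runs above $u$ is
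$$
\bar\Phi(u)+\frac{g-1}{\pi}\int_0^{\tau}\frac{e^{-u^2(1+t^2)/2}}{1+t^2}\,dt,\qquad \tau=\sqrt{\frac{1-\rho_1}{1+\rho_1}}, \tag{3}
$$
where $\rho_1$ is the correlation of neighboring pixels. This is Owen's (1956) formula for the probability of an upcrossing between two pixels, summed along the row. The global quantity defined next reduces to (3) when $r=1$.

### 2.3 Global Extreme Value Theory

Let $S$ be the set of pixels with $T_p>u$. An *edge* is a pair of neighbors in a row or column, and a *square* is a $2\times2$ block of pixels. The lattice Euler characteristic (Adler 1981) is
$$
\chi=\#\{\text{pixels in }S\}-\#\{\text{edges in }S\}+\#\{\text{squares in }S\}.
$$
Diagonal patterns are a known nuisance for $\chi$ (see Lachièze-Rey 2015). When the horizontal and vertical spacings differ greatly, longer patterns must also be handled.

Consider two pixels $p,q$ in different rows and different columns, with horizontal distance $\Delta_x$ and vertical distance $\Delta_h$.

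- They form a *steep bridge* if their rows are adjacent and $\Delta_x\le\Delta_h$. The *guards* $p',q'$ are then the row neighbors of $p$ and $q$ in the rectangle spanned by $p$ and $q$.
- They form a *shallow bridge* if their columns are adjacent and $\Delta_x>\Delta_h$. The guards are then the column neighbors of $p$ and $q$ in that rectangle.

A bridge is *open* if $p,q\in S$ and $p',q'\notin S$. Let $B$ be the number of open bridges, and define
$$
\Lambda(u)=E\chi-EB=E\chi-\sum_{\text{bridges}}P[T_p>u,\ T_q>u,\ T_{p'}\le u,\ T_{q'}\le u]. \tag{4}
$$
Every term is a normal probability of dimension at most four, determined by (1). With equally spaced columns, there are only $O(r(g+r))$ distinct terms.

**Theorem 1.** There is a constant $c>0$, depending only on $m$, and there are constants $K,u_0$, depending only on $m$ and $L$, with the following property. For every $L$-regular grid, every $u\ge u_0$, and $s=1,2$, we have $\Lambda(u)\ge\ell\,\bar\Phi(u)/K$ and
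$$
\left|\frac{P[M_s>u]}{1-e^{-s\Lambda(u)}}-1\right|\le Ke^{-cu^2}. \tag{5}
$$

No relation between $u$, $g$, and $r$ is required. In particular, the number of rows may grow, and adjacent rows may have correlation arbitrarily near 1. The form of the bound cannot be improved, since for a single pixel the left side is of order $\bar\Phi(u)$.

### 2.4 Proposed Thresholds

For a global test of level $\alpha$, choose $u_\alpha$ to solve
$$
2\Lambda(u_\alpha)=-\log(1-\alpha), \tag{6}
$$
and color the pixels with $|T_p|>u_\alpha$. For a row-wise test, use (3) in place of $\Lambda$.

**Corollary 1.** With $c$ and $u_0$ as in Theorem 1, and a possibly larger $K$, every $L$-regular grid satisfies
$$
\sup_{u\ge u_0}\big|P[M_s\le u]-e^{-s\Lambda(u)}\big|\le K\ell^{-c},\qquad s=1,2.
$$
If $0<\alpha\le1/2$ and $\alpha/\ell\le1/K$, then (6) has a solution $u_\alpha\ge u_0$. Every such solution satisfies
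$$
\big|P[M_2>u_\alpha]-\alpha\big|\le K\alpha\,(\alpha/\ell)^{c}.
$$

## 3. ANALYSIS OF THE IMPROVEMENT

### 3.1 Exact Errors of the First-Order Theory

The regime of Hannig and Marron (2006), with the rows numbered upward, is as follows. Fix $C>0$, $0<d<1$, and $r$, and let
$$
x_i=i\Delta,\qquad \Delta/h_1=C/\sqrt{\log g},\qquad h_{k+1}=h_k/d. \tag{7}
$$
For fixed real $y$, put
$$
u_g=\sqrt{2\log g}+\frac{y}{\sqrt{2\log g}}-\frac{\log\log g+\log4\pi}{\sqrt{8\log g}}.
$$
Let $z_k=Cd^{k-1}\sqrt{\lambda/2}$ and $\vartheta=\sum_{k=1}^r\{2\Phi(z_k)-1\}$. For $m=1$, their Theorem 2 states that $P[M_1\le u_g]\to G:=\exp(-\vartheta e^{-y})$, and they recommend the approximation $\Phi(u_g)^{\vartheta g}$.

To describe the second-order terms, set
$$
\rho_d=\Big(\frac{2d}{1+d^2}\Big)^\lambda,\qquad \omega_k=4z_k^2,\qquad \beta_k=\frac{2\rho_d\,\omega_k\omega_{k+1}}{\omega_k+\omega_{k+1}}.
$$
Let $(Z_k,Z_k')$ be centered normal with variances $\omega_k,\omega_{k+1}$ and covariance $\beta_k$. Define
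$$
P_{k,j}=P\Big[\Big|Z_k+\frac{\beta_kj}{1+\rho_d}\Big|\le\frac{\omega_k+\beta_k}{2(1+\rho_d)},\ \ \Big|Z_k'-\frac{\beta_kj}{1+\rho_d}\Big|\le\frac{\omega_{k+1}+\beta_k}{2(1+\rho_d)}\Big],
$$
$$
\Gamma=\frac{(1+\rho_d)^{3/2}}{2\pi(1-\rho_d)^{1/2}}\sum_{k=1}^{r-1}\sum_{j\in\mathbb Z}\exp\Big\{-\frac{\beta_kj^2}{2(1+\rho_d)^2}\Big\}P_{k,j}.
$$

**Theorem 2.** Assume (7), fix $y$, and let $g\to\infty$.

(a) For every $r\ge1$,
$$
P[M_1\le u_g]-\Phi(u_g)^{\vartheta g}\sim G\,e^{-y}\,\frac{\log\log g}{2\log g}\sum_{k=1}^r z_k\phi(z_k).
$$

(b) For every $r\ge2$,
$$
P[M_1\le u_g]-\prod_{k=1}^rP\Big[\max_iT(x_i,h_k)\le u_g\Big]\sim G\,\Gamma\,\frac{g}{u_g^2}\exp\Big(-\frac{u_g^2}{1+\rho_d}\Big).
$$
The right side is asymptotic to a positive constant times $g^{-(1-\rho_d)/(1+\rho_d)}(\log g)^{-\rho_d/(1+\rho_d)}$.

Both differences are positive, so both simplifications are asymptotically conservative. By (a), the recommended approximation has error of exact order $\log\log g/\log g$. In the same regime $\ell\asymp g/\sqrt{\log g}$, so the error of $e^{-\Lambda}$ is bounded by a negative power of $g$ that does not depend on $d$.

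Part (b) is the analog for SiZer of Rootzén's (1983) second-order term for stationary sequences. Its exponent tends to 0 as $d\to1$. For $m=1$ and $d=.6$ the exponent is about $.094$, and $400^{-.094}\approx.57$. This suggests why row dependence remains visible in maps of ordinary size.

### 3.2 The Role of the Bridges

The term $EB$ in (4) cannot be dropped.

**Proposition 1.** Take $h_1=1$, $h_2=1+1/u$, and $x_i=i/u$ for $1\le i\le g=\lceil1/\bar\Phi(u)\rceil$. There is a constant $K$ such that, for all large $u$,
$$
P[M_1\le u]-e^{-E\chi}\ge(\log g)^{-3/2}/K .
$$

## 4. FUTURE WORK

Several questions remain open:

1. The best exponent $c$ in Theorem 1. Our proof gives a small value, and accuracy at practical map sizes should be studied numerically.
2. Corrections of the same accuracy for estimated variances, non-Gaussian noise, and the boundary behavior of local linear smoothers.
3. A version of the bridge correction for images, where the map has three dimensions.

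## APPENDIX: PROOFS

In Sections A.2–A.4, $K$ denotes constants that depend only on $m$ and $L$ and may change from line to line. We take $u$ large, put $w=e^{-u^2/2}$, and write $X\lesssim X'$ for $X\le Ke^{Ku}X'$.

We use the following consequences of (1), noting that $H$ is the characteristic function of a density and $H(z)=1-\lambda z^2+O(z^4)$.

- The law of $T$ is invariant under $(x,h)\mapsto(x_0+tx,th)$. We may therefore take $x_1=0$ and $h_1=1$.
- At $q=p$, the function $\rho(p,\cdot)$ has gradient 0 and Hessian $-\lambda h_p^{-2}I$, where $h_p$ is the bandwidth at $p$.
- We have $\inf\rho>-1$. For each $\delta>0$, $\sup\{|\rho(p,q)|:|p-q|\ge\delta h_p\}<1$.

A *cell* is a square $[j2^n,(j+1)2^n]\times[2^n,2^{n+1}]$ with $j,n$ integers. By invariance, $E\sup|T|$ over a cell is a constant.

The Borell–TIS inequality (Adler and Taylor 2007, thm. 2.1.1) states that the supremum $Y$ of a bounded centered Gaussian family with variances at most $v$ satisfies $P[Y>EY+t]\le e^{-t^2/(2v)}$ for $t>0$. It follows that $|T|$ exceeds $u$ on a union of $\nu$ cells with probability $\lesssim\nu w$.

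### A.1 Counting One Peak

**Lemma 1.** Let $f$ be a $C^2$ function, and let $S$ be the set of pixels where $f>u$. Suppose that $S$ is nonempty and that, for some $t>0$,
$$
|f_{xx}+t|,\quad|f_{hh}+t|,\quad|f_{xh}|\ \le\ t/5
$$
on the smallest axis-parallel rectangle containing $S$. Then $\chi-B=1$.

*Proof.* By concavity, $S$ meets each row and each column in at most one run. Define the components of $S$ by joining pixels along edges, and let $n$ be their number. Distinct components occupy disjoint intervals of rows and disjoint intervals of columns. Also, $\chi$ is the number of nonempty rows minus the number of pairs of adjacent rows whose runs share a column. Hence $\chi=n$.

The guards of an open steep bridge show that its two runs share no column. The bridge therefore joins different components, and its ends are the nearest ends of the runs in their two facing rows. The same holds for shallow bridges, with columns in place of rows.

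For two components, let $X$ and $V$ be their smallest horizontal and vertical distances. An open steep bridge between them has $\Delta_h=V$, and so forces $X\le V$. An open shallow bridge has $\Delta_x=X$, and so forces $X>V$. Thus two components are joined by at most one open bridge.

To see that there is one, choose $p$ and $q$ in the two components to minimize the number of grid steps between them. By minimality, the row and column neighbors of $p$ and $q$ in the rectangle they span are outside $S$.

Suppose that the columns of $p$ and $q$ are not adjacent, with $q$ on the right, say. The horizontal steps $a$ from $p$ and $a'$ from $q$ into the rectangle satisfy $a+a'\le\Delta_x$. Both steps decrease $f$, so Taylor's formula gives $f_x(p)<\frac35ta$ and $-f_x(q)<\frac35ta'$. Therefore
$$
\tfrac45t\Delta_x-\tfrac15t\Delta_h\le f_x(p)-f_x(q)<\tfrac35t\Delta_x,
$$
which gives $\Delta_x<\Delta_h$. In the same way, nonadjacent rows give $\Delta_h<\Delta_x$. So the rows are adjacent if $\Delta_x\le\Delta_h$, and the columns are adjacent otherwise. In either case $p,q$ is an open bridge. Hence $B=n(n-1)/2$.

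It remains to show that $n\le2$. Suppose there are three components, numbered so that the third lies between the other two in the order of rows. The bridge between the first two is then shallow. Their columns are thus adjacent, and we may assume that the second lies between the first and third in the order of columns. The bridge between the first and third is then steep. With subscripts denoting components,
$$
X_{12}<X_{13}\le V_{13}<V_{12}<X_{12},
$$
a contradiction. So $n\in\{1,2\}$, and $n-n(n-1)/2=1$. ∎

### A.2 Bounds That Are Uniform in the Mesh

The number of terms in (4) is unbounded as the mesh shrinks. The next two lemmas control their total contribution on a rare event.

**Lemma 2.** Let $\eta$ be a vector of at most three Wiener integrals, with covariance eigenvalues at least $1/K$. Let $Y$ and $R$ be finite suprema of countable families of Wiener integrals, with standard deviations at most 1 and $K$, respectively. Then, for every Borel set $E$ with volume $|E|$ and every $t$,
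$$
P[\eta\in E,\ Y>u,\ R>t]\le K|E|\,P[Y>u-1,\ R>t-K].
$$

*Proof.* Write $\eta=\Sigma^{1/2}\zeta$, where $\zeta$ is standard normal with density $\varphi$. Each Wiener integral equals $\langle b,\zeta\rangle$ plus a term independent of $\zeta$, and $|b|$ is at most its standard deviation. Define
$$
F(z)=P[Y>u,R>t\mid\zeta=z],\qquad F^+(z)=P[Y>u-1,R>t-K\mid\zeta=z].
$$
Then $F(z)\le F^+(z')$ whenever $|z'-z|\le1$. On the half of this ball where $\langle z'-z,z\rangle\le0$, we also have $\varphi(z)\le e^{1/2}\varphi(z')$. Integrating over the half ball gives $F(z)\varphi(z)\le K\int F^+\varphi$. Now integrate $z$ over $\Sigma^{-1/2}E$. ∎

We next split $\chi-B$ into local terms. Almost surely no two pixels have equal values. Assign each edge and square to the corner where $T$ is smallest, and each bridge to its end with the smaller bandwidth.

For a pixel $p$, let $e_\pm$ indicate that the right or left neighbor exists and has a larger value than $T_p$. Define $e'_\pm$ in the same way for the vertical neighbors, and $e''_{\sigma\tau}$ for the diagonal ones. Then $\chi-B=\sum_pN_p$, where
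$$
\begin{aligned}
N_p={}&1_{\{T_p>u\}}\Big\{(1-e_+-e_-)(1-e'_+-e'_-)-\sum_{\sigma,\tau=\pm}e_\sigma e'_\tau(1-e''_{\sigma\tau})\Big\}\\
&-\#\{\text{open bridges assigned to }p\}.
\end{aligned}\tag{A.1}
$$

Let $a_\pm$ and $b_\pm$ be the distances from $p$ to its horizontal and vertical neighbors, divided by $h_p$. Use the value 1 for a missing neighbor. Put $a_p=a_++a_-$ and $b_p=b_++b_-$. Under the first two conditions in (2), these weights are at most $2L$, and
$$
\sum_{p\in Q}a_pb_p\le K\quad\text{for every cell }Q. \tag{A.2}
$$

**Lemma 3.** Assume the first two conditions in (2). For every $Y$ as in Lemma 2,
$$
E\big[|N_p|\,1_{\{Y>u\}}\big]\lesssim a_pb_p\{P[Y>u-1]+w^2\}.
$$
In particular, taking $Y=T_p$ gives $E|N_p|\lesssim a_pb_pw$.

*Proof.* Rescale so that $p=(0,1)$. All pixels entering $N_p$ lie in $D=[-L,L]\times[1/L,L+1]$. Let $R$ be the largest absolute value on $D$ of the first and second partial derivatives of $T$. By Borell–TIS, $P[R>t]\le Ke^{-t^2/K}$.

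For a unit vector $v$ and $t\ge0$ with $p+tv\in D$, let $\nabla_{t,v}=(T_{p+tv}-T_p)/t$. At $t=0$ this means the directional derivative. We claim that $(T_p,\nabla_{t,v},\nabla_{t',v'})$ has covariance eigenvalues at least $1/K$ whenever the lines spanned by $v$ and $v'$ meet at an angle of at least $45^\circ$.

By compactness and continuity, it is enough to check nonsingularity. Divide the Fourier transforms of the three kernels by that of the first. The first becomes 1. Each of the others becomes
$$
t^{-1}\{h^\lambda e^{-(h^2-1)\xi^2/2+ix\xi}-1\},\quad(x,h)=p+tv,
$$
or $iv_1\xi+v_2(\lambda-\xi^2)$ if $t=0$. These functions are linearly independent, which proves the claim.

We now show that each nonzero term of (A.1) confines such a vector, or part of it, to a small set.

*The product term.* It is nonzero only if $e_+=e_-$ and $e'_+=e'_-$. If both horizontal neighbors exist, then $T_x$ vanishes between them, so $|T_x(p)|\le a_pR$. If one is missing, this bound holds because $a_p\ge1$. Likewise $|T_h(p)|\le b_pR$. Thus the gradient lies in a box of area $4a_pb_pR^2$.

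*The diagonal terms.* Suppose that $e_\sigma e'_\tau(1-e''_{\sigma\tau})=1$. The horizontal and vertical increments from $p$ are positive, and the diagonal increment is negative. The mixed difference over the square is at most $a_\sigma b_\tau R$ in absolute value. So the two positive increments sum to at most $a_\sigma b_\tau R$. The corresponding divided differences lie in $[0,b_\tau R]\times[0,a_\sigma R]$, which has area at most $a_pb_pR^2$.

*The bridges.* Consider an open steep bridge from $p$ to $q$. Put $b=b_+$, $a=|p'-p|$, and $a'=|q'-q|$. Since $T$ falls from $p$ to $p'$ and from $q$ to $q'$, the derivative $T_x$ takes both signs on the spanned rectangle. Its sides are at most $b$, so $|T_x|\le2bR$ there. Hence
$$
0<T_p-u\le2abR,\qquad|T_x(p)|\le2bR,\qquad0<T_q-u\le2a'bR.
$$
Because $|q-p|\ge b$, this confines $\big(T_p,\,T_x(p),\,(T_q-T_p)/|q-p|\big)$ to a set of volume at most $16aa'b^2R^3$. The lengths $a'$ sum to at most $2b$ over the possible $q$. The volumes therefore sum to at most $Ka_pb_pR^3$. Interchanging the two coordinates gives the same bound for shallow bridges.

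We have shown that $|N_p|\le\sum_n1\{\eta_n\in E_n(R)\}$. Here $E_n(t)$ increases with $t$, $|E_n(t)|\le V_nt^3$ for $t\ge1$, and $\sum_nV_n\le Ka_pb_p$. Split according to $j-1<R\le j$ and apply Lemma 2:
$$
E\big[|N_p|\,1_{\{Y>u\}}\big]\le Ka_pb_p\sum_{j\ge1}j^3P[Y>u-1,\ R>j-K].
$$
The terms with $j\le Ku$ contribute at most $Ku^4P[Y>u-1]$. The remaining terms contribute at most $Kw^2$. ∎

### A.3 Proof of Theorem 1

**Step 1: A bound for small maps.** We show that there is $c_0\in(0,1]$, depending only on $m$, such that
$$
|P[M_s>u]-s\Lambda(u)|\lesssim\nu^3w^{1+c_0} \tag{A.3}
$$
for any grid that satisfies the first two conditions in (2) and meets $\nu$ cells.

Let $U$ be the union of these cells. For $p\in U$, $|q-p|_\infty\le\delta h_p$, and $a,b\in\{x,h\}$, put
$$
D_{ab}(p,q)=h_p^2\,\partial_a\partial_bT(q)+\lambda1_{\{a=b\}}T_p .
$$
For $\delta\le1/2$, its variance is at most $K_1$ and its covariance with $T_p$ is at most $K_1\delta$ in absolute value, where $K_1$ depends only on $m$. Choose $\theta>0$ and then $\delta>0$ so small that
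$$
1+2K_1\theta\delta+K_1\theta^2<(1+\theta\lambda/5)^2.
$$
Let $Y$ be the supremum of the absolute values of the following variables:

1. $(T_p-T_q)/2$, for $p,q\in U$;
2. $(T_p+T_q)/2$, for $p,q\in U$ with $|p-q|\ge\delta h_p$;
3. $\{T_p\pm\theta D_{ab}(p,q)\}/(1+\theta\lambda/5)$, for $p,q,a,b$ as above.

All their variances are at most $1/(1+c_0)$ for some $c_0\in(0,1]$. Grouped by cells, they form at most $K\nu^2$ families, each with expected supremum at most $K$. By Borell–TIS,
$$
P[Y>u-1]\lesssim\nu^2w^{1+c_0}. \tag{A.4}
$$

Suppose that $Y\le u$ and that $T_p>u$ at some pixel. By the first family, no pixel has a value below $-u$. By the second, all of $S$ is within $\delta h_p$ of $p$. By the third, $|D_{ab}(p,q)|<\lambda T_p/5$ throughout the square $|q-p|_\infty\le\delta h_p$. Lemma 1 therefore applies with $t=\lambda T_p/h_p^2$.

The same argument applies to $-T$. So on $\{Y\le u\}$, the count $\chi-B$ equals $1_{\{M_1>u\}}$, and the counts for $T$ and $-T$ sum to $1_{\{M_2>u\}}$. It follows that
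$$
|P[M_s>u]-s\Lambda(u)|\le P[Y>u]+2\sum_pE\big[|N_p|\,1_{\{Y>u\}}\big].
$$
Lemma 3, (A.2), and (A.4) now give (A.3).

**Step 2: Short maps.** Put $\gamma=c_0/20$ and $A=w^{-\gamma}$. An $L$-regular grid meets at most $K\ell$ cells.

Suppose that $\ell\le A^4$. In the first row, choose between $\ell/K$ and $\ell$ pixels at mutual distances at least 1. Any two of them both exceed $u$ with probability at most $w^{1+c_0}$. The second Bonferroni inequality gives the lower bound in
$$
\ell\,\bar\Phi(u)/K\le P[M_s>u]\lesssim\ell w. \tag{A.5}
$$
By (A.3), $|P[M_s>u]-s\Lambda|\lesssim\ell w^{1+\gamma}$. Thus $s\Lambda$ approximates $P[M_s>u]$ with relative error $\lesssim w^\gamma$. Also $\Lambda\lesssim w^{1-4\gamma}$, so $1-e^{-s\Lambda}$ approximates $s\Lambda$ with relative error $\lesssim w^\gamma$. This proves both assertions for short maps.

**Step 3: Blocks.** Now suppose that $\ell>A^4$. We use the classical device of large and small blocks (Leadbetter, Lindgren, and Rootzén 1983).

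Divide $[0,\ell-1]$ into $J$ intervals of equal length between $A^3$ and $2A^3$. Remove the last $A^2$ units of each, leaving intervals $I_j$. Let $\mathcal G_j$ be the subgrid of pixels in $I_j\times[1,A]$. Write $\Lambda_j$ for its version of (4), and $E_j$ for the event that its version of $M_s$ exceeds $u$. Put $\mu=\sum_jP[E_j]$.

Each $\mathcal G_j$ meets at most $KA^3$ cells. By (A.3) and the argument for (A.5),
$$
|P[E_j]-s\Lambda_j|\lesssim A^9w^{1+c_0},\qquad A^3\bar\Phi(u)/K\le P[E_j]\lesssim A^3w. \tag{A.6}
$$
In particular, $\mu\ge\ell\,\bar\Phi(u)/K$.

Call $p\in\mathcal G_j$ *interior* if $h_p\le A/(L+1)$ and $p$ is at horizontal distance more than $LA$ from the ends of $I_j$. At such a pixel, $N_p$ is the same for $\mathcal G_j$ as for the full grid. All other pixels of the full grid lie in at most
$$
K(\ell/A+\log\ell+JA^2)\le K\ell/A
$$
cells. Here we used $h_r\le L\ell$ and $\ell>A^4$.

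Apply Lemma 3 and (A.2) to these pixels, both in the full grid and in the subgrids. This gives $|\Lambda-\sum_j\Lambda_j|\lesssim\ell w/A$. Together with (A.6) and a union bound over the same cells, we obtain
$$
|s\Lambda-\mu|\lesssim\ell w^{1+\gamma},\qquad0\le P[M_s>u]-P\Big[\bigcup_jE_j\Big]\lesssim\ell w^{1+\gamma}. \tag{A.7}
$$
So $s\Lambda$ approximates $\mu$ with relative error $\lesssim w^\gamma$, which gives the stated lower bound on $\Lambda$. By concavity, $1-e^{-s\Lambda}$ approximates $1-e^{-\mu}$ with the same relative error.

**Step 4: Independence of the blocks.** Define $T^j$ by restricting the white noise to the $A^2/2$ neighborhood of $I_j$. These neighborhoods are disjoint, so the events $E'_j$, defined from $T^j$ in place of $T$, are independent.

Let $F=T-T^j$. On $I_j\times[1,A]$, each of $F,F_x,F_h,F_{xh}$ has standard deviation at most $Ke^{-A^2/K}$. On a unit square, $\sup|F|\le\int(|F|+|F_x|+|F_h|+|F_{xh}|)$. Therefore
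$$
E\sup_{I_j\times[1,A]}|F|\le KA^4e^{-A^2/K}\le Kw^4 ,
$$
and this supremum exceeds $w^2$ with probability at most $Kw^2$.

The maximum $M$ of a centered Gaussian vector with unit variances satisfies $P[|M-u|\le\varepsilon]\le4\varepsilon(EM+1)$ (Chernozhukov, Chetverikov, and Kato 2014, thm. 2.1). Apply this on $\mathcal G_j$, to $T$ or to $(T,-T)$, with $\varepsilon=w^2$ and $EM\le KA^3$. We get $P[E_j\triangle E'_j]\le KA^3w^2$. Since $|e^{-t}-(1-t)|\le t^2$ for $t\ge0$, every $J'\le J$ satisfies
$$
\Big|P\Big[\bigcap_{j\le J'}E_j^c\Big]-\exp\Big(-\sum_{j\le J'}P[E_j]\Big)\Big|\lesssim J'A^6w^2. \tag{A.8}
$$

If $\ell w\le w^{-\gamma/2}$, take $J'=J$. Then (A.7) and (A.8) give
$$
|P[M_s>u]-(1-e^{-\mu})|\lesssim\ell w^{1+\gamma}\le w^{\gamma/2}\min(1,\ell w)\lesssim w^{\gamma/2}(1-e^{-\mu}).
$$

If $\ell w>w^{-\gamma/2}$, take $J'=\lfloor w^{-1-\gamma/2}/(4A^3)\rfloor\le J$. By (A.6), $\sum_{j\le J'}P[E_j]\ge w^{-\gamma/2}/(Ku)$. Then (A.8) shows that $P[M_s\le u]\lesssim w^\gamma$, and also $e^{-\mu}\lesssim w^\gamma$.

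In all cases the left side of (5) is $\lesssim w^{\gamma/2}$. It is therefore at most $Kw^{\gamma/4}$, and the theorem holds with $c=\gamma/8$. ∎

### A.4 Proof of Corollary 1

For the first assertion we may assume that $v=\sqrt{\log\ell}\ge u_0$. For $u\ge v$ it follows from (5). For $u_0\le u\le v$, both $\Lambda(u)$ and $\Lambda(v)$ are at least $\ell\,\bar\Phi(v)/K\ge\ell^{1/3}/K$. Thus $e^{-s\Lambda(u)}\le K\ell^{-c}$, and $P[M_s\le u]\le P[M_s\le v]\le K\ell^{-c}$.

The function $\Lambda$ is continuous, tends to 0 at infinity, and satisfies $\Lambda(u_0)\ge\ell/K$. So (6) has a solution when $\alpha/\ell$ is small enough. At any solution $u_\alpha\ge u_0$,
$$
e^{-u_\alpha^2}\le K\bar\Phi(u_\alpha)\le K\Lambda(u_\alpha)/\ell\le K\alpha/\ell .
$$
Substituting this into (5) finishes the proof. ∎

### A.5 Proof of Theorem 2

Here $u=u_g$, and constants may also depend on $C,d,r,y$.

**Single rows.** Let $\Lambda_k$ be (3) for row $k$, with parameter $\tau_k$. By Theorem 1, that row stays below $u$ with probability $e^{-\Lambda_k}+O(g^{-c})$. We have
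$$
\tau_k^2=\frac{z_k^2}{2\log g}\Big\{1+O\Big(\frac1{\log g}\Big)\Big\},\qquad u\tau_k=z_k\Big\{1-\frac{\log\log g}{4\log g}+O\Big(\frac1{\log g}\Big)\Big\}.
$$
Replacing $1+t^2$ by 1 in the denominator of (3) gives
$$
\begin{aligned}
\Lambda_k&=g\bar\Phi(u)\{2\Phi(u\tau_k)-1+O(1/\log g)\}\\
&=g\bar\Phi(u)\Big\{2\Phi(z_k)-1-z_k\phi(z_k)\frac{\log\log g}{2\log g}+O\Big(\frac1{\log g}\Big)\Big\}.
\end{aligned}
$$
Also $g\bar\Phi(u)\to e^{-y}$ and $\Phi(u)^{\vartheta g}=\exp\{-\vartheta g\bar\Phi(u)+O(1/g)\}$. This proves (a) with the product of the row probabilities in place of $P[M_1\le u]$. In particular, that product tends to $G$. It remains to prove (b), which then completes (a).

**Interpolation.** Let $\tilde T$ be independent of $T$, with rows generated by independent white noises. Put $X^t=\sqrt t\,T+\sqrt{1-t}\,\tilde T$. By the identity of Plackett (1954), the left side of (b) equals
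$$
\sum_{\{p,q\}}\rho_{pq}\int_0^1\frac{\exp\{-u^2/(1+t\rho_{pq})\}}{2\pi(1-t^2\rho_{pq}^2)^{1/2}}\,Q_t(p,q)\,dt. \tag{A.9}
$$
The sum is over pairs in different rows, and $\rho_{pq}=\rho(p,q)$. The factor $Q_t(p,q)$ is the probability that $X^t\le u$ at all other pixels, given $X^t_p=X^t_q=u$.

Let $\varepsilon_g=gu^{-2}e^{-u^2/(1+\rho_d)}$. Pairs in nonadjacent rows, or at horizontal distance more than $h_1$, have $|\rho_{pq}|\le\rho_d-1/K$. Since $\sum_q|\rho_{pq}|\le Ku$, these pairs contribute $o(\varepsilon_g)$.

For the other pairs, let $p$ be in row $k$, and let $q$ be in row $k+1$ and $j$ columns to the right of $p$. Substitute $t=1-v/u^2$. Then $t|\rho_{pq}|\le\rho_d-(v+j^2)/(Ku^2)$. For fixed $v$ and $j$,
$$
\frac{u^2}{1+t\rho_{pq}}-\frac{u^2}{1+\rho_d}\to\frac{\rho_dv+\beta_kj^2/2}{(1+\rho_d)^2}.
$$
After normalization, the terms are thus dominated by $Ke^{-(v+j^2)/K}$. By dominated convergence and integration in $v$, part (b) will follow once we show that
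$$
Q_t(p,q)\to G\,P_{k,j} \tag{A.10}
$$
for fixed $v$ and $j$, uniformly over $p$ at least $\log g$ columns from either end of the row.

The same domination, applied to the integral over $[0,t]$, shows that $P[\max X^t\le u]\to G$ uniformly in $t$. This holds for every $y$, so it remains true if $u$ is changed by $o(1/u)$.

**Proof of (A.10).** Let $\varrho$ be the covariance of $X^t$. We realize the conditioned field by adding to $X^t$ the usual regression correction, which is linear in $(u-X^t_p,u-X^t_q)$. Its mean at a pixel $z$ is
$$
u\,\frac{\varrho(z,p)+\varrho(z,q)}{1+\varrho(p,q)}. \tag{A.11}
$$

First consider a fixed number of pixels near $p$ and $q$ in their own rows. Expanding (1) and (A.11) shows that the conditioned values of $u(X^t-u)$, at offset $i$ from $p$ and from $q$, converge jointly in law to
$$
iZ_k+\frac{\beta_kij-(\omega_k+\beta_k)i^2/2}{1+\rho_d}\quad\text{and}\quad iZ'_k-\frac{\beta_kij+(\omega_{k+1}+\beta_k)i^2/2}{1+\rho_d}.
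$$
These are nonpositive for all $i$ exactly when they are nonpositive for $i=\pm1$. That event has probability $P_{k,j}$.

Next consider offsets with $i_0\le|i|\le h_1/\Delta$ in these two rows, where $i_0$ is large. The conditional mean is at most $u-i^2/(Ku)$, and the variance is at most $Ki^2/u^2$. The chance of an exceedance there is at most $K\sum_{i\ge i_0}e^{-i^2/K}$, which tends to 0 as $i_0\to\infty$.

There are $O((\log g)^{3/2})$ remaining pixels within horizontal distance $h_1\log g$ of $p$. At each of them, one covariance in the numerator of (A.11) is at most $\rho_d$, and the other is at most $1-1/K$. The conditional mean is therefore at most $(1-1/K)u$, and the chance of any exceedance tends to 0.

At all more distant pixels, the regression coefficients are $O(e^{-(\log g)^2/K})$. Conditioning thus changes their values by $o_P(1/u)$ uniformly. Without conditioning, the $O((\log g)^{3/2})$ nearer pixels contain an exceedance with probability tending to 0. So the distant pixels all stay below $u$ with probability tending to $G$.

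Finally, split the white noises at distance $(h_1\log g)/2$ from $p$. Keep only the inner part for the pixels at fixed offsets, including $p$ and $q$, and only the outer part for the distant pixels. This makes the two groups independent. Each change has standard deviation $O(e^{-(\log g)^2/K})$, so all changes are $o_P(1/u)$ uniformly. This proves (A.10).

The last statement of (b) follows from $u^2=2\log g-\log\log g-\log4\pi+2y+o(1)$. ∎

### A.6 Proof of Proposition 1

Put $a=1/u$. Write the four corner values of a square as
$$
T_{\sigma\tau}=\eta_0+\sigma a\eta_1/2+\tau a\eta_2/2+\sigma\tau a^2\eta_3/4,\qquad\sigma,\tau=\pm1.
$$
In $L^2$, the vector $\eta$ is within $O(a^2)$ of $(T,T_x,T_h,T_{xh})$ at the center of the square. The latter vector is nondegenerate, by the Fourier argument in Lemma 3, and its first coordinate is uncorrelated with the others. Hence the inverse covariance matrix of $\eta$ is bounded, with first diagonal entry $1+O(a^2)$ and other first-row entries $O(a^2)$.

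The density of $\eta$ is therefore at least $e^{-u^2/2}/K$ on the box
$$
|\eta_0-u|\le a^2/20,\qquad|\eta_1|,|\eta_2|\le a/20,\qquad1\le\eta_3\le2.
$$
On this box, $T_{\sigma\tau}-u$ has the sign of $\sigma\tau$, so one diagonal of the square is an open bridge. The box has volume $a^4/1000$. Summing over the squares gives
$$
EB\ge(g-1)e^{-u^2/2}/(Ku^4)\ge u^{-3}/K.
$$
Since $\chi\le\#S$, we have $E\chi\le2g\bar\Phi(u)\le4$. Thus $e^{-\Lambda}-e^{-E\chi}\ge e^{-4}EB$. The grid is 2-regular, so Theorem 1 and $u^2\sim2\log g$ complete the proof. ∎
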